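# Exact Clustering with Limited Independence at the Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta, Hopcroft, Kannan and Mitra showed how to cluster $m$ independent objects whose $n$ features may be dependent. Their separation requirement grows like $\sqrt{n/m}$, whereas Gaussian data need only about $(n/m)^{1/4}$. We ask how much of this difference is the price of dependence.

We show that none of it is. Suppose the noise has bounded variance in every direction, has bounded length, and is subgaussian just along the lines joining the centers. Then, for any fixed number of equally likely and comparably spaced clusters, the threshold for classifying every object correctly is the Gaussian one, including the constant. We reach it in polynomial time for two clusters, and for any fixed number of clusters when third moments are bounded. The main tool is a concentration inequality for a truncated Gram matrix that keeps its sharp constant when labels are changed adversarially.

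## 1 Introduction

Let the columns of an $n\times m$ matrix be independent samples from a mixture of $k$ distributions. Dasgupta, Hopcroft, Kannan and Mitra [6] introduced the *limited independence* model, in which the entries of a column may depend on one another. They assume variance at most $\sigma^2$ in all directions, and concentration only in *balanced* directions, those with $\|v\|_2/\|v\|_\infty$ large. This admits sparse discrete data such as documents. For fixed $k$, they classify every sample when the centers are separated by order
$$\sigma\Big(\sqrt{\log m}+\sqrt{\tfrac nm\log n\log m}\Big).$$

They state this for $m\ge n$. Yet a vocabulary can be much larger than a collection of documents, and then the second term dominates. For spherical Gaussians the corresponding term is only $\sigma(n\log m/m)^{1/4}$ [5, 13]. This suggests the following question.

*When features outnumber objects, how much extra separation does limited independence require?*

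There is reason to expect a cost. In this regime the centers cannot be estimated, so one must work with inner products between samples. A sample is not a balanced direction, and these inner products have heavy tails. A single one can outweigh the whole signal.

Nevertheless, for a given variance and length of the noise, the cost is a factor $1+o(1)$. We pass each inner product through an influence function of the kind introduced by Catoni [3, 4], and run a Lloyd-type iteration as in [13].

If all other labels were known, Catoni's argument would classify one sample with the Gaussian error exponent. The difficulty is that the labels come from the same data, and the bias caused by truncation is of the same order as the signal. A group of wrong labels might therefore sustain itself, and a spectral norm bound does not exclude this. We exclude it by replacing the group with two random subsets of different densities. This step borrows Maurey's sampling method and the idea, from graph containers [11], of describing a set by a small fingerprint.

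## 2 Model and Result

Fix $k\ge2$, $\kappa\ge2$, $\alpha\ge0$ and $\varepsilon\in(0,1)$. We let $m\to\infty$, and everything else, including $n$, may depend on $m$ arbitrarily. "With high probability" means with probability $1-o(1)$.

The samples are independent. Sample $i$ has a uniform label $y_i\in[k]$ and equals $A_i=\mu_{y_i}+Z_i$, where the law of $Z_i$ may depend on $y_i$.

**Mixture Model.** In each cluster the noise $Z$ satisfies the following.

1. $\mathbf EZ=0$, and $\mathbf E\langle v,Z\rangle^2\le\sigma^2$ for all unit vectors $v$.
2. $\|Z\|\le\rho$ on an event $\mathcal G$ of probability $1-o(1/m)$.
3. For each $v=(\mu_s-\mu_t)/\|\mu_s-\mu_t\|$ and each $\tau\ge0$, we have $\mathbf E[e^{\tau\langle v,Z\rangle}1_{\mathcal G}]\le m^\alpha e^{\sigma^2\tau^2/2}$.

The main case is $\alpha=0$. Some condition like the third is needed even when the centers are known.

**Separation Condition.** All distances between centers lie in $[\Delta,\kappa\Delta]$. For $b\in\{2,k\}$, consider the inequality
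$$\Delta^4\ \ge\ 8(1+\alpha+\varepsilon)\,\sigma^2\Big(\Delta^2+\frac{bk\rho^2}{m}\Big)\log m.\tag{$S_b$}$$

### 2.1 Result

**Theorem 1.** *Given $k,\kappa,\alpha,\varepsilon,\sigma,\rho,\Delta$, all samples can be classified correctly with high probability:*

*(a) whenever $(S_2)$ holds;*

*(b) in polynomial time, if $(S_2)$ holds and either $k=2$ or $\mathbf E|\langle v,Z\rangle|^3=O(\sigma^3)$ uniformly over unit $v$;*

*(c) in polynomial time, whenever $(S_k)$ holds.*

For $\alpha=0$ and $\varepsilon\to0$, the boundary of $(S_2)$ is
$$\Delta_*^2=4\sigma^2\Big(1+\sqrt{1+\frac{k\rho^2}{\sigma^2m\log m}}\Big)\log m.$$
Gaussian noise $N(0,\sigma^2I_n)$ satisfies our conditions with $\alpha=0$ and $\rho=\sigma(\sqrt n+2\sqrt{\log m})$. Then $\Delta_*$ is, up to $1+o(1)$, the Gaussian cutoff of Ndaoud [13] and Chen and Yang [5]. So parts (a) and (b) are sharp. The appendix checks that their lower bound holds with comparably spaced centers, in the following form.

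**Proposition 2.** *For Gaussian noise with $n\to\infty$ and $\Delta\le(1-\varepsilon)\Delta_*$, every estimator fails with high probability for some centers whose distances lie in $[\Delta,2\Delta]$.*

In the original model of [6] we obtain the following.

**Corollary 3.** *Assume Condition 1. For some $\eta^*\le\sqrt n$, suppose that $\Pr(|\langle v,Z\rangle|\ge\sigma\sqrt{\log m})\le(mn)^{-2}$ for all unit $v$ with $\|v\|_\infty\le1/\eta^*$, and that the directions between centers are of this kind. If the distances lie in $[\Delta,\kappa\Delta]$, exact classification takes polynomial time once*
$$\Delta^2\ge16\sigma^2\big(1+k\sqrt{n/m}\big)\log m.$$

*Proof.* Keep $n$ columns of a Sylvester–Hadamard matrix of order $N\in[n,2n)$. Its normalized rows $v_1,\dots,v_N$ are balanced and satisfy $\sum_l\langle v_l,Z\rangle^2=(N/n)\|Z\|^2$. This gives Condition 2 with $\rho^2=\sigma^2n\log m$. Include the bounds along the lines between centers in $\mathcal G$. Since $\tau\sigma\sqrt{\log m}\le(\log m+\sigma^2\tau^2)/2$, Condition 3 holds with $\alpha=1/2$. Apply part (c) with $\varepsilon=1/2$. □

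For $n\le\mathrm{poly}(m)$, Gaussians show that this $\Delta$ is optimal within a factor $O(\log^{1/4}m)$.

**Relation to previous work.** The cutoff $\Delta_*$ was found for Gaussian mixtures in [5, 13]; see [17] for a recent refinement. Fourth-root separation is also known for noise that is subgaussian in all directions [1, 8, 13], and for independent Bernoulli entries [14]. Locally dependent noise is treated in [10].

Under arbitrary dependence, the spectral criteria of [2, 12] improve on [6]. They still require $\Delta\gtrsim\|(Z_1,\dots,Z_m)\|/\sqrt m$, which is at least $\max_i\|Z_i\|/\sqrt m$. The bounded-covariance algorithm of [7] uses more samples than dimensions and classifies most of them. We know of no earlier result under Conditions 1–3 that has even the right exponent of $n/m$.

**Example.** Truncation is essential to the iteration. Let $Z=\pm\sigma\sqrt n\,e_J$, with the sign and $J\in[n]$ uniform. Take labels $y_i=\pm1$ and centers $\pm\frac{\Delta}{2\sqrt n}(1,\dots,1)$. Conditions 1–3 hold with $\alpha=0$ and $\rho=\sigma\sqrt n$.

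If $m\ll n\ll m^2$, then with high probability some coordinate is chosen by exactly two samples $i,i'$, with $y_iy_{i'}\langle Z_i,Z_{i'}\rangle=-\sigma^2n$. Hence
$$\sum_{j\ne i}y_iy_j\langle A_i,A_j\rangle\le m(\Delta^2/4+\sigma\Delta)-\sigma^2n.$$
This is negative for $\sigma\le\Delta\le\frac\sigma2\sqrt{n/m}$. In that range the linear iteration of [13] moves away from the true labels even when it starts at them.

## 3 Algorithm

Scale so that $\sigma=1$. Take $b=2$ for parts (a) and (b), and $b=k$ for part (c). Set aside two batches, each holding a small constant fraction of the samples. From now on $m$ counts the remaining samples, and $L=\log m$.

If the batches are small enough, $(S_b)$ still holds with $\varepsilon/2$ in place of $\varepsilon$. Increase $\rho$ until it is an equality:
$$\Delta^4=8(1+\alpha+\varepsilon/2)(\Delta^2+\nu)L,\qquad \nu=bk\rho^2/m.\tag{1}$$
Put $\beta=\Delta^2/(2(\Delta^2+\nu))$ and $\lambda=k\beta/m$. Since $\Delta^4\ge8(1+\alpha+\varepsilon)\Delta^2L$, we have $\nu\asymp\Delta^4/L$. Therefore
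$$\Delta^2\ge8L,\quad \rho^2\asymp m\Delta^4/L,\quad \beta\Delta^2\asymp L,\quad \lambda\Delta^2\asymp\lambda^2\rho^2\asymp L/m.\tag{2}$$

We use the influence function of [4]. It is $\psi(u)=u-u^3/6$ on $[-\sqrt2,\sqrt2]$, extended continuously by constants.

**Algorithm 1: Initialize**

1. Let $c,c'$ be the means of the two batches. Set $H_{ij}=\langle A_i-c,A_j-c'\rangle$ for $i\ne j$, and $H_{ii}=0$.
2. Find $\hat G$ minimizing $\|\hat G-H\|_F^2$, to additive error $\Delta^4$, among matrices $(\langle x_i,x'_j\rangle)$ with all $\|x_i\|,\|x_j'\|\le\kappa\Delta$. This is a semidefinite program.
3. Obtain labels $\hat y$ by a constant-factor $k$-means approximation on the rows of $\hat G$. Let $\hat g_r$ be the average of $\hat G$ over its $r$th diagonal block.

**Algorithm 2: Cluster**

1. Run Initialize.
2. Split the second batch into $\lceil24L\rceil$ nearly equal blocks. Let $M(x)$ be the median of the block averages of $\langle x-c,\cdot\rangle$.
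3. Define $u_x(x')=\lambda(\langle x-c,x'\rangle-M(x))$. Write $u_i=u_{A_i}$ and $K_{ij}=\psi(u_i(A_j))$.
4. Repeat $\lceil\log_2m\rceil+1$ times: simultaneously give each $i$ a label $r$ maximizing
$$F_i(r)=\sum_{j:\hat y_j=r}K_{ij}-\beta\hat g_r/2.$$

To label the batches too, run the procedure again with disjoint batches, and match the two outputs on their common samples.

## 4 Proofs for the Sharp Separation

We show that Initialize makes $o(m)$ errors and that each round halves the number of errors. We begin with three conventions.

First, condition each distribution on $\mathcal G$. This changes the law of the data by $o(1)$ in total variation. By Cauchy–Schwarz, the centers move by $o(m^{-1/2})$. Thus $\sigma,\rho,\Delta$ change by factors $1+o(1)$, which we suppress. By Chebyshev's inequality, the projections in Condition 3 change by at most 1 outside an *exceptional set* of probability $o(1/m)$. We use Condition 3 only off this set and only for $\tau=O(\sqrt L)$, so the change costs a factor $m^{o(1)}$. We may therefore assume that $\|Z\|\le\rho$ always.

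Second, the algorithm is translation invariant, so we take $\sum_t\mu_t=0$. Then $\|\mu_t\|\le\kappa\Delta$.

Third, constants $C$ may depend on the fixed parameters and on an arbitrary fixed failure probability $\varepsilon_1$. The algorithm does not involve $\varepsilon_1$. Hence a failure probability of $O(\varepsilon_1)+o(1)$ for every $\varepsilon_1$ is a failure probability of $o(1)$.

Set $\omega=(\log L)^{-1/4}$, $m_1=\lceil\sqrt\omega\,m\rceil$ and $\delta=\varepsilon/12$.

**Lemma 4.** *With high probability, after renaming the labels, Initialize makes at most $m_1$ errors and $\hat g_r=\|\mu_r\|^2+o(\Delta^2)$ for all $r$.*

The proof is in the appendix. For a pair $r\ne s$, define
$$h_t=1_{t=r}-1_{t=s},\qquad \theta=\beta(\|\mu_r\|^2-\|\mu_s\|^2)/2,\qquad\hat\theta=\beta(\hat g_r-\hat g_s)/2.$$
By Lemma 4 and (2), $\hat\theta=\theta+o(L)$. The next result is proved in Section 5.

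**Theorem 5.** *Fix $\gamma>0$, a pair $r\neq s$, and closed intervals $\Lambda_t\subset[-1,1]$ containing $h_t$. Suppose that $\Lambda_t=\{0\}$ for all but $b$ labels $t$, or that third moments are bounded as in Theorem 1(b). Then with high probability*
$$\sum_{i\in I}\sum_j\hat h_jK_{ij}\ \ge\ (\theta+\delta L)|I|-\gamma L\sum_j|\hat h_j-h_{y_j}|\tag{3}$$
*simultaneously for all $I\subset y^{-1}(r)$ with $|I|\le2m_1$, and all choices of $\hat h_j\in\Lambda_{y_j}$.*

*Proof of Theorem 1.* Take $\gamma=\delta/(8k^2)$.

For (b) and (c), let every $\Lambda_t$ be $[-1,1]$. Suppose the current labels have $e\le m_1$ errors, and put $\hat h_j=h_{\hat y_j}$. Then $F_i(r)-F_i(s)=\sum_j\hat h_jK_{ij}-\hat\theta$.

Let $I$ be any set of at most $2m_1$ samples from cluster $r$ with $F_i(s)\ge F_i(r)$. By (3), $\delta L|I|/2\le2\gamma Le$, so $|I|\le e/(2k^2)$. The same bound therefore holds for the set of all such samples. Summing over pairs, the next round has at most $e/2$ errors, and the last round has none.

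For (a), call a labeling $z$ *stable* if
$$\sum_{i\in I}\sum_{j\notin J}h_{z_j}K_{ij}>\hat\theta|I|$$
for every pair $r\ne s$, every nonempty $I\subset z^{-1}(r)$ with $|I|\le2m_1$, and every $J$ with $|J|\le k^2|I|$. Search for a stable labeling within Hamming distance $m_1$ of the output of Initialize.

The true labeling is stable, by (3) with $\Lambda_t$ the interval between $0$ and $h_t$. Suppose another candidate $z$ is stable, and let $J=\{j:z_j\ne y_j\}$. For some $r\neq s$, the set $I=\{i:y_i=r,\ z_i=s\}$ has size at least $|J|/k^2$. The test $(r,s,I,J)$ for $y$ and the test $(s,r,I,J)$ for $z$ are then opposite strict inequalities. This is a contradiction. □

## 5 A Uniform Concentration Result

We regard each point as carrying its label. For a function $\phi$, write $[\phi]=m\,\mathbf E\phi(A)$, where $A$ is a fresh sample. Write $\mathbf E_t$ for expectation in cluster $t$. Let
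$$w(u)=\min(u^2,1),\qquad u_S=\sum_{i\in S}u_i.$$

By second moments and (2), with probability at least $1-\varepsilon_1$,
$$\|\mu_t-c\|^2\le C\rho^2/m\quad\text{and}\quad|\langle c,\mu_t\rangle|\le C\Delta^2/\sqrt m\qquad\text{for all }t.\tag{4}$$
Call $x$ *good* if it is not exceptional, $|\langle x-c,\mu_t\rangle|\le C\Delta^2$ for all $t$, and $|M(x)|\le C\Delta^2$.

The second requirement fails with probability $o(1/m)$ by Condition 3, since $\mu_t$ is an average of differences of centers. When it holds, $\langle x-c,A\rangle$ has mean zero and variance at most $C\rho^2$. The median-of-means bound then gives $|M(x)|\le C\rho\sqrt{L/m}\le C\Delta^2$ with probability $1-m^{-3}$. So all samples are good with high probability.

We now condition on the batches, assume (4), and redefine $u_x=0$ when $x$ is not good. Then
$$|\mathbf E_tu_x|\le CL/m,\qquad \mathbf E_tu_x^2\le(1+o(1))\lambda^2\rho^2.\tag{5}$$
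For $x'=\mu_{t'}+Z'$, put $\chi(x')=\lambda^2\sum_t\langle\mu_t-c,Z'\rangle^2$. Writing $x-c=Z+(\mu_t-c)$ and using Condition 1, (2) and (4), we get
$$\mathbf E_x\,u_x(x')^2\le CL/m+C\chi(x'),\qquad[\chi]\le CL/m.\tag{6}$$

The constant in the separation enters through one computation. For a good sample $i$ in cluster $r$, define
$$g_i=[hu_i]-\theta=\beta\big(\tfrac12\|\mu_r-\mu_s\|^2+\langle Z_i-c,\mu_r-\mu_s\rangle\big),\qquad V=\frac{bm}k\lambda^2\rho^2=\beta^2\nu.$$
Condition 3, the bound $\beta\le1/2$, and (1) give
$$\mathbf E\big[1_{\{y_i=r,\ A_i\text{ good}\}}e^{-g_i+V/2}\big]\le m^{\alpha+o(1)}e^{-\beta\Delta^2/2+\beta^2(\Delta^2+\nu)/2}=m^{-1-6\delta+o(1)}.\tag{7}$$

For $a\in\mathbb R^m$, let $Q(a)=m\lambda^2\|\sum_ia_i(A_i-c)\|^2+L^2\|a\|_1^2/m$. Condition 1 and (5) give $[(\sum_i a_iu_i)^2]\le CQ(a)$ when $a$ is supported on good samples. The next two lemmas are proved in the appendix.

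**Lemma 6.** *With probability $1-O(\varepsilon_1)-o(1)$:*

*(i) $Q(a)\le CL^2(\omega^2\|a\|_2^2+\|a\|_1^2/m)$ for all $a$;*

*(ii) every row sum and column sum of the matrix $(w(u_i(A_j)))$ is at most $CL$;*

*(iii) $\|K\|\le CL$.*

**Lemma 7.** *For real numbers $u_i$, let $\Psi=\sum_i\psi(u_i)$ and $d=\sum_iw(u_i)$. If $S$ contains each index independently with probability $p\le1/2$, then*
$$|\mathbf E\psi(u_S)-p\Psi|\le Cp\Big((|\Psi|+d)\sqrt{p^2\Psi^2+pd}+pd\Big).$$

We next describe the adversary's best choice of $\hat h$. Put $\gamma'=\gamma/3$. Let $f_t(z)$ equal $h_t$ for $|z|\le\gamma'$, equal $\min\Lambda_t$ for $z\ge2\gamma'$, and equal $\max\Lambda_t$ for $z\le-2\gamma'$, with linear interpolation in between.

For a constant $q_0\ge1$, a set $R\subset[m]$ and a point $x$ with label $t$, define
$$f_R(x)=f_t\Big(\frac1{q_0}\sum_{i\in R}\psi(u_i(x))\Big).$$
In particular $f_\emptyset=h$. A direct union bound over $R$ would lose the constant in (7). We therefore separate out the part of $R$ that interacts with a given set $S$:
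$$\mathrm{Loc}(S)=\{i:[w(u_S)u_i^2]\ge1\},\qquad R_0=R\cap\mathrm{Loc}(S),\qquad D=f_R-f_{R_0}.$$

**Lemma 8.** *Fix $T\ge1$. With high probability, for every set $S$ of good samples from cluster $r$ and every $R\subset[m]$,*
$$\begin{aligned}\sum_jf_R(A_j)\psi(u_S(A_j))\ \ge\ &(\theta+4\delta L)|S|+[(f_R-h)u_S]+\tfrac12\big(V|S|-[|f_{R_0}|u_S^2]\big)\\&-C_T[D^2w(u_S)]-\tfrac2T[u_S^2]-\tfrac{4L}T(|S|+|R|).\end{aligned}\tag{8}$$

*Proof.* The case $S=\emptyset$ is trivial. We bound the contributions of $f_{R_0}$ and $D$ separately.

First we claim that, for all nonempty $S$ as above and all $R_0\subset\mathrm{Loc}(S)$, writing $f=f_{R_0}$,
$$\begin{aligned}\sum_jf(A_j)\psi(u_S(A_j))\ge{}&[fu_S]-\tfrac12[|f|u_S^2]-\sum_{i\in S}\big(g_i-\tfrac V2-4\delta L\big)\\&-3|S|-4|R_0|\log L-[u_S^2]/L.\end{aligned}\tag{9}$$
Condition on the samples in $S\cup R_0$. Each factor $e^{-f\psi}$ lies in $[e^{-1},e]$, so Fact 10(ii) of the appendix gives
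$$\mathbf E\,e^{-\sum_jf(A_j)\psi(u_S(A_j))}\le e^{2|S|+2|R_0|}\,e^{-[fu_S]+[|f|u_S^2]/2}.$$
By Markov's inequality, (9) fails with conditional probability at most
$$L^{-3|R_0|}\,e^{-|S|-[u_S^2]/L}\prod_{i\in S}e^{-g_i+V/2+4\delta L}.$$

Now condition only on the samples in $S$. Every other index lies in $\mathrm{Loc}(S)$ independently, with some probability $\pi$. By (6) and Markov's inequality, $m\pi\le CL(1+[u_S^2])$. Hence, for large $m$,
$$\mathbf E\sum_{R_0\subset\mathrm{Loc}(S)}L^{-3|R_0|}\le(1+L^{-3})^{|S|}(1+\pi L^{-3})^m\le e^{|S|+[u_S^2]/L}.$$
By (7), the total failure probability is at most $\sum_{S\ne\emptyset}m^{-(1+\delta)|S|}=o(1)$. This proves (9).

Next condition on the samples in $S\cup R$, which determine $D$. The same argument, using $e^{-TD\psi}$ and Fact 10(iii), shows that
$$\sum_jD(A_j)\psi(u_S(A_j))\ge[Du_S]-\tfrac1T[u_S^2]-C_T[D^2w(u_S)]-\tfrac{3L}T(|S|+|R|)$$
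fails with probability at most $e^{(4T-3L)(|S|+|R|)}$. These probabilities sum to $o(1)$. Adding this inequality to (9), and using $[hu_S]-\sum_{i\in S}g_i=\theta|S|$, gives (8). □

*Proof of Theorem 5.* Fix data for which all samples are good and Lemmas 6 and 8 hold. Fix $I$ and $\hat h$, and put
$$\Psi_j=\sum_{i\in I}K_{ij},\qquad d_j=\sum_{i\in I}w(u_i(A_j)).$$
Lemma 6 gives, uniformly in $I$,
$$\sum_jd_j\le CL|I|,\qquad\sum_j(\Psi_j^2+d_j^2)\le CL^2|I|,\qquad Q(1_N)=o(L^2)|I|\ \text{ for all }N\subset I.\tag{10}$$
Draw independent random subsets $S,R\subset I$ at rates $p=p_0/L$ and $q=q_0/L$. The constant $p_0\le1$ will be small and $q_0$ will be large. Expectations below are over $S$ and $R$ only.

*Step 1: replacing the adversary by $f_R$.* For $\eta\in\Lambda_t$ and real $z,\zeta$,
$$\eta z+\gamma|\eta-h_t|\ge f_t(z+\zeta)z-6\zeta^2/\gamma'.\tag{11}$$
There are three cases.

- If $|\zeta|\le\gamma'$ and $|z|\le3\gamma'$, the left side is at least $h_tz$. Also $f_t(z+\zeta)z\le h_tz$, because $z$ has the sign of $z+\zeta$ whenever $|z+\zeta|>\gamma'$.
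- If $|z|>3\max(\gamma',|\zeta|)$, then $f_t(z+\zeta)$ minimizes $\eta z$ over $\Lambda_t$.
- Otherwise $|\zeta|>\gamma'$ and $2|z|\le6|\zeta|\le6\zeta^2/\gamma'$.

Apply (11) with $z=\Psi_j/L$ and $z+\zeta=q_0^{-1}\sum_{i\in R}K_{ij}$. Then $\mathbf E\zeta^2\le d_j/(q_0L)$. Summing over $j$,
$$\sum_j\hat h_j\Psi_j+\gamma L\sum_j|\hat h_j-h_{y_j}|\ge\mathbf E\sum_jf_R(A_j)\Psi_j-\frac{CL|I|}{\gamma q_0}.\tag{12}$$

*Step 2: replacing $I$ by $S$.* Lemma 7, Cauchy–Schwarz and (10) give
$$\mathbf E\sum_jf_R(A_j)\Psi_j\ge\frac1p\,\mathbf E\sum_jf_R(A_j)\psi(u_S(A_j))-C\sqrt{p_0}\,L|I|.\tag{13}$$

*Step 3: averaging (8).* Let $N\subset I$. Since $f_t$ is bounded and Lipschitz, adding $R\cap N$ to a disjoint index set changes $f$ by an amount whose square is at most $C_\gamma w(\sum_{R\cap N}\psi(u_i))$. By Fact 10(v),
$$\mathbf E_R\,w\Big(\sum_{i\in R\cap N}\psi(u_i)\Big)\le2q^2u_N^2+4q\sum_{i\in N}u_i^2.\tag{14}$$
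With (5) and (10), this gives
$$\mathbf E_R[(f_{R\cap N}-h)^2]=O(|I|).\tag{15}$$
We now bound the terms of (8).

For the second term, Cauchy–Schwarz gives
$$|\mathbf E[(f_R-h)u_S]|\le p\,\big(\mathbf E[(f_R-h)^2]\big)^{1/2}[u_I^2]^{1/2}=o(|I|).$$

For the term containing $D$, apply (14) with $N=I\setminus\mathrm{Loc}(S)$. The definition of $\mathrm{Loc}(S)$ gives
$$\mathbf E_R[D^2w(u_S)]\le C_\gamma\big(q^2[u_N^2]+q|N|\big)=o(|I|).$$

For the variance term, let $B$ be any set of at most $b$ labels. By (5) and (10),
$$\mathbf E[1_Bu_S^2]\le p\sum_{i\in I}[1_Bu_i^2]+p^2[u_I^2]\le pV|I|+o(|I|).$$
Similarly, $\mathbf E[u_S^2]$ and $\mathbf EQ(1_S)$ are at most $C|I|$. Under the first hypothesis of the theorem, $|f_{R_0}|\le1_B$ for one such $B$.

Under the second hypothesis, take $B=\{r,s\}$, so that $|f_{R_0}|\le1_B+|f_{R_0}-h|$. The third moment bound gives $m\|u_S\|_{L^3}^2\le CQ(1_S)$, with the norm taken over a fresh sample. By Hölder's inequality and (15),
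$$\mathbf E[|f_{R_0}-h|u_S^2]\le O\big((|I|/m)^{1/3}\big)\,\mathbf EQ(1_S)=o(|I|).$$
In both cases the variance term of (8) has mean at least $-o(|I|)$.

Altogether,
$$\frac1p\,\mathbf E\sum_jf_R(A_j)\psi(u_S(A_j))\ge\Big(\theta+4\delta L-\frac{Cq_0L}{p_0T}-o(L)\Big)|I|.\tag{16}$$
Choose $q_0$ large, then $p_0$ small, then $T$ large, so that the error terms in (12), (13) and (16) are each at most $\delta L|I|$. These three inequalities give (3). □

## 6 Conclusion

Among noise distributions with a given variance, a given length and subgaussian tails along the lines between centers, the spherical Gaussian is asymptotically the hardest to cluster exactly.

One algorithmic case remains open. For $k\ge3$ with only second moments, we attain $\Delta_*$ by exhaustive search, while our polynomial-time guarantee can be larger by a factor of up to $(k/2)^{1/4}$. The loss arises because mislabeled samples from other clusters add variance to a pairwise comparison. We have also not treated growing $k$, unequal weights, unknown parameters, or centers at widely different scales.

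## Appendix

### Matrix and Scalar Facts

**Fact 9.** *Let $Y_1,\dots,Y_m$ be independent vectors with $\|Y_j\|^2\le B$ and $\|\sum_j\mathbf EY_jY_j^T\|\le\mu$, where $\mu\ge B$. For $t\ge e\mu$,*
$$\Pr\Big(\Big\|\sum_jY_jY_j^T\Big\|\ge t\Big)\le2(m+1)(e\mu/t)^{t/B}.$$

This is the intrinsic-dimension matrix Chernoff bound [15, Theorem 7.2.1]. As the upper bound on the mean, take the mean with its top eigenvalue raised to $\mu$.

Let $\mathbf Z$ be the matrix with columns $Z_i$. Taking $B=\mu=\rho^2$ and $t=\omega^2\rho^2L$, and using $\|\mathbf Z\|\le\rho\sqrt m$, we get for large $m$
$$\Pr(\|\mathbf Z\|>\omega\rho\sqrt L)\le m^{-10},\qquad\mathbf E\|\mathbf Z\|\le2\omega\rho\sqrt L.\tag{17}$$

We also use decoupling, as in [16]. The off-diagonal part of a matrix $X$ equals $4\mathbf E_UX^U$, where $U\subset[m]$ is uniform and $X^U$ keeps only the entries in $U\times U^c$.

**Fact 10.**

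*(i) $|\psi(u)|\le\sqrt{w(u)}$, $\ |u-\psi(u)|\le|u|\sqrt{w(u)}$, and $|1-\psi'(u)|\le w(u)$.*

*(ii) $e^{-f\psi(u)}\le1-fu+|f|u^2/2$ for $|f|\le1$.*

*(iii) $e^{-TD\psi(u)}\le1-TDu+u^2+C_TD^2w(u)$ for $|D|\le2$.*

*(iv) $|\psi(u+z)-\psi(z)-\psi(u)\psi'(z)|\le Cw(u)\sqrt{w(z)}$.*

*(v) Each of $w(\sum u_i)$ and $w(\sum\psi(u_i))$ is at most twice the other plus $2\sum w(u_i)$.*

*Proof.* Part (i) follows from the definition.

For (ii), the derivative of $\log(1+u+u^2/2)-\psi(u)$ has the sign of $u$. Hence $e^{\psi(u)}\le1+u+u^2/2$. Now use the oddness of $\psi$ and convexity in $|f|$.

For (iii), expand the exponential to second order and use $T|D||u|\sqrt{w(u)}\le u^2+T^2D^2w(u)/4$.

For (iv), if $|u|\ge1/2$, the left side is bounded, is Lipschitz in $z$, and vanishes at $z=0$. If $|u|<1/2\le|z|$, it is $O(u^2)$ because $\psi'$ is Lipschitz. If both are below $1/2$, it equals $|u^2z/2+u^3z^2/12|$.

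For (v), $\sqrt w$ is subadditive, and (i) gives $\min(1,|\sum u_i-\sum\psi(u_i)|)\le\sum w(u_i)$. □

### Proof of Lemma 4

We use Grothendieck's inequality in the manner of [9]. Let $G_{ij}=\langle\mu_{y_i},\mu_{y_j}\rangle$. For $i\ne j$,
$$H_{ij}-G_{ij}-\langle Z_i,Z_j\rangle=\langle\mu_{y_i},Z_j\rangle+\langle Z_i,\mu_{y_j}\rangle-\langle c,A_j\rangle-\langle A_i,c'\rangle+\langle c,c'\rangle.$$
The right side has second moment at most $C(\Delta^2+\rho^2/m)\le C\Delta^4/L$.

For the terms $\langle Z_i,Z_j\rangle$, decouple and condition on the columns $\mathbf Z_U$. Symmetrization and contraction give
$$\mathbf E\max_{a\in\{\pm1\}^U}\sum_{j\notin U}|\langle\mathbf Z_Ua,Z_j\rangle|\le m^{3/2}\mathbf E\|\mathbf Z\|+2\sum_{i\in U}\mathbf E\Big|\Big\langle Z_i,\sum_{j\notin U}\pm Z_j\Big\rangle\Big|\le m^{3/2}(\mathbf E\|\mathbf Z\|+2\rho).$$
By (2) and (17), $\mathbf E\|H-G\|_{\infty\to1}\le C\omega m^2\Delta^2$.

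Grothendieck's inequality says that $\sum X_{ij}\langle x_i,x_j'\rangle\le2\|X\|_{\infty\to1}$ for vectors of length at most 1. Since $G$ is feasible, with probability $1-\varepsilon_1$,
$$\|\hat G-G\|_F^2\le2\langle H-G,\hat G-G\rangle+\Delta^4\le C\omega m^2\Delta^4.$$
The same bound holds for the matrix of $k$-means centers in place of $\hat G$.

All clusters have $(1+o(1))m/k$ members. Also $\langle\mu_r-\mu_s,\mu_r\rangle-\langle\mu_r-\mu_s,\mu_s\rangle\ge\Delta^2$, so distinct rows of $G$ are at squared distance at least $m\Delta^4/C$. Thus all but $C\omega m$ indices are assigned a center less than half the minimum distance from their row of $G$. There are only $k$ centers, so these indices are labeled correctly up to renaming. The estimate for $\hat g_r$ follows from Cauchy–Schwarz and $|G_{ij}|\le\kappa^2\Delta^2$. □

### Proof of Lemma 6

For (i), combine $\|\sum a_i(A_i-c)\|\le\|\mathbf Z\|\|a\|_2+\|a\|_1\max_t\|\mu_t-c\|$ with (2), (4) and (17).

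For (ii), Markov's inequality and (6) give $\sum_j\chi(A_j)\le CL/m$ with probability $1-\varepsilon_1$. Condition on the sample indexing a row or column. The off-diagonal entries of that row or column are then independent and lie in $[0,1]$. Their sum has mean at most $CL$: by (5) for a row, and by (6) for a column with $\chi(A_j)\le CL/m$. Chernoff's bound finishes the argument.

For (iii), the diagonal has norm at most 1. Modify $K^U$ by zeroing each column $j$ for which $\sum_{i\in U}w(u_i(A_j))$ exceeds the bound in (ii). Zero the whole matrix if $\|\mathbf Z_U\|>\omega\rho\sqrt L$. On the events already established, nothing is modified.

Given the samples in $U$, the modified columns are independent and have squared length at most $CL$. For a unit vector $a$ supported on $U$, Fact 10(i) gives
$$\Big(\sum_ia_i\psi(u_i)\Big)^2\le2\Big(\sum_ia_iu_i\Big)^2+2\sum_{i\in U}w(u_i)\sum_ia_i^2u_i^2.$$
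By (5) and the proof of (i), the second moment matrices of the modified columns have a sum of norm at most $CL^2$. Fact 9 now bounds the expected norm of the modified matrix by $CL$. Average over $U$ and apply Markov's inequality. □

### Proof of Lemma 7

Let $z_i=u_{S\setminus\{i\}}$ and $W=\mathbf Ew(u_S)$. Fact 10(v) gives $W\le\min(1,\,2p^2\Psi^2+4pd)$. Also $\mathbf Ew(z_i)\le2W$, because $p\le1/2$. By Fact 10(iv),
$$\frac{\partial}{\partial p}\mathbf E\psi(u_S)=\sum_i\mathbf E\big(\psi(u_i+z_i)-\psi(z_i)\big)=\sum_i\psi(u_i)\mathbf E\psi'(z_i)+O(d\sqrt W).$$
We have $|\mathbf E\psi'(z_i)-\mathbf E\psi'(u_S)|\le Cp\sqrt{w(u_i)}$ and $|\mathbf E\psi'(u_S)-1|\le W\le\sqrt W$. So the derivative equals $\Psi+O((|\Psi|+d)\sqrt W+pd)$. Integrate from 0 to $p$. □

### Proof of Proposition 2

We use the Gaussian prior of [13]. Let $\sigma=1$, $d=n-k$ and $s=(1+\varepsilon)\Delta^2/4$. Take $\mu_{1,2}=\pm\xi$ with $\xi\sim N(0,(s/d)I_d)$, and $\mu_t=\Delta e_{d+t}$ for $t\ge3$. With high probability all distances lie in $[\Delta,2\Delta]$.

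Reveal which $N=(2+o(1))m/k$ samples belong to the first two clusters, and write their labels as signs. With $s'=s+d/N$, the hypothesis gives $s^2\le2(1-\varepsilon+o(1))s'\log m$.

The posterior probability of the signs increases with $\|\sum y_iA_i\|$. Put $X_i=y_iA_i$. The Bayes estimator therefore fails if $\langle X_i,\sum_{j\ne i}X_j\rangle<0$ for some $i$. Writing $X_i=\bar X+Y_i$, where $\bar X$ is the average, this inner product equals
$$(N-1)\|\bar X\|^2+(N-2)\langle Y_i,\bar X\rangle-\|Y_i\|^2.$$

The $Y_i$ are independent of $\bar X$, and $\|\bar X\|^2=s'(1+O_P(d^{-1/2}))$. The smallest $\langle Y_i,\bar X\rangle$ is $-(1+o(1))\sqrt{2s'\log m}$. For that $i$, the component of $Y_i$ orthogonal to $\bar X$ gives $\|Y_i\|^2\ge(1-1/N)d-O_P(\sqrt d)$. Dividing by $N-1$, the inner product is at most
$$(1+o(1))s+O_P(\sqrt d/N)-(1-o(1))\sqrt{2s'\log m}.$$
Since $\sqrt d/N\le\sqrt{s'/N}$, this is negative with high probability. □
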